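# On the Worst-Case Risk of Nonparametric Prediction without Mixing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Caires and Ferreira proved, under strong mixing, the consistency of window estimators of the conditional distribution and mean of an observation given its $m$ predecessors. We determine how much the resulting forecasts can lose when mixing is dropped. For every stationary sequence with finite variance, and all bandwidths with $h_n\to0$ and $nh_n^m\to\infty$, the asymptotic mean square error is at most $2^m+1$ times that of the best predictor based on $m$ observations. The same factor applies to quantile and distribution forecasts. In time-averaged form it also applies to conditionally stationary sequences satisfying a domination and a moment condition. The factor cannot be lowered for any such bandwidth sequence, even for bounded ergodic series in which any $m+1$ consecutive terms are independent. Finally, for general stationary regression pairs and squared error, no rule that ignores the order of the sample and is consistent for i.i.d. data has a factor below 2. The partitioning estimator attains 2.

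*Mathematics Subject Classification:* 62G08, 62M20, 60G10, 60G25.

*Keywords and Phrases:* Nonparametric prediction, conditional stationarity, ergodic processes, Nadaraya-Watson estimator, lower bounds.

## 1 Introduction

Let $(U_t,V_t)$, $t\ge1$, be random pairs in $\mathbb R^m\times\mathbb R$. We want to forecast $V_t$ from $U_t$ and a record of earlier pairs. The main example comes from a real time series $X$, with

$$U_t=(X_t,\dots,X_{t-m+1}),\qquad V_t=X_{t+1}.\tag{1.1}$$

Following Caires and Ferreira (2003), we call the sequence *conditionally stationary* if $P(V_t\le v|U_t)=F(v|U_t)$ for a kernel $F$ that does not depend on $t$.

Let $S(u,h)$ be the open cube with centre $u$ and side $h$. For a record length $n$ and a bandwidth $h_n>0$, put

$$N_t=\{s:\ \max(1,t-n)\le s<t,\ \ U_s\in S(U_t,h_n)\},\qquad d_t=|N_t|.\tag{1.2}$$

The *window forecast* $\hat F_{n,t}$ is the empirical distribution function of $\{V_s:s\in N_t\}$, or the unit mass at 0 if $d_t=0$. Thus $\hat F_{n,n+1}$ is the estimator of Caires and Ferreira, computed from $n$ pairs and evaluated at the current state. The *partitioning forecast* is obtained on replacing $S(U_t,h_n)$ by the cell containing $U_t$ in the grid of half-open cubes of side $h_n$.

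Caires and Ferreira forecast with the mean of this distribution, with the distribution itself, and with its quantiles. The corresponding standard losses, for a forecast $G$ and an outcome $v$, are

$$\ell_1=\Big(v-\int x\,dG(x)\Big)^2,\qquad \ell_2=\int\big(G(x)-1_{[v\le x]}\big)^2dx,\qquad \ell_3=(1_{[v\le q]}-\tau)(q-v),$$

where $\tau\in(0,1)$ is fixed and $q=\min\{x:G(x)\ge\tau\}$. The expectation of each is minimized by the true distribution; see Gneiting and Raftery (2007). For a (strictly) stationary sequence and any one of these losses, write

$$L_n=E\,\ell(\hat F_{n,n+1},V_{n+1}),\qquad L^*=E\,\ell(F(\cdot|U_1),V_1).$$

Caires and Ferreira proved consistency under a rate of strong mixing. They then argued, comparing $L_n$ with $L^*$ in an example, that the method should be nearly optimal quite generally, and applied it to wave data whose mixing properties are unknown. We ask what is left of this near optimality if nothing is assumed about dependence.

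Later work on kernel estimators, such as Hansen (2008) and Kristensen (2009), retains mixing. Without it, standard estimators can be inconsistent. Györfi and Lugosi (1992) showed this for kernel densities, and Györfi et al. (1998) for partitioning forecasts with specially chosen partitions. Indeed, no density or regression estimator is consistent for all ergodic processes (Adams and Nobel (1998), Nobel (1999)).

The positive results known to us need more structure, such as conditionally independent responses (Kulkarni et al. (2002)) or a Lipschitz regression function (Yakowitz et al. (1999)), or they use schemes that exploit the order of the data (Morvai et al. (1997), Biau et al. (2010)). We know of no earlier determination of how much the ordinary window forecast can lose.

In Section 2 we prove that, if $h_n\to0$ and $nh_n^m\to\infty$, then

$$\limsup_{n\to\infty}L_n\le(2^m+1)L^*\tag{1.3}$$

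for every stationary sequence with $EV_1^2<\infty$. A first moment suffices for $\ell_2$ and $\ell_3$. No ergodicity, density or continuity is needed. The bound follows from a time-averaged inequality for conditionally stationary sequences with dominated marginals. In form it resembles the bound of Cover and Hart (1967) for the nearest neighbour rule with independent data.

In Section 3 we show that $2^m+1$ is the best constant, for each $m$, each of the three losses and each admissible bandwidth sequence. The examples are time series as in (1.1). They satisfy all the assumptions that Caires and Ferreira place on the process except the mixing condition.

In Section 4 we ask how much can be gained by changing the estimator. We work there with squared error and general stationary pairs. Among rules that are symmetric in the sample and consistent for i.i.d. data, the best possible constant is exactly 2, in every dimension.

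## 2 Upper Bounds

Put $K=2^m$ for the window forecast and $K=1$ for the partitioning forecast. Call two points *neighbours* if one belongs to the window, respectively the cell, of the other.

Our two lemmas are deterministic. Fix $n$, $T$ and $U_1,\dots,U_T$, and let $\bar N_t=N_t\cup\{t\}$. For real $y_1,\dots,y_T$, denote by $\hat y_t$ and $\bar y_t$ the averages of $y$ over $N_t$ and $\bar N_t$, with $\hat y_t=0$ if $d_t=0$. Then

$$\bar y_t-\hat y_t=\frac{y_t-\hat y_t}{d_t+1},\qquad y_t-\bar y_t=\frac{d_t}{d_t+1}(y_t-\hat y_t).\tag{2.1}$$

The first lemma uses a selection of Besicovitch type, in which time plays the part usually played by the radius. The underlying intersection property also governs $L^1$ bounds for averaging operators with respect to a fixed measure (Aldaz (2019)).

**Lemma 2.1.** *For every $\lambda\in\mathbb R$,*

$$\sum_{t=1}^T(y_t-\lambda)^+1_{[\bar y_t\le\lambda]}\le K\sum_{t=1}^T(\lambda-y_t)^+.$$

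**Proof.** Let $I=\{t:\bar y_t\le\lambda\}$. Choose $t_1>t_2>\cdots$ by taking $t_j$ to be the largest element of $I\setminus\bigcup_{i<j}\bar N_{t_i}$, until the sets $\bar N_{t_j}$ cover $I$.

Suppose $s\in\bar N_{t_i}\cap\bar N_{t_j}$ with $i<j$. Then $t_i-n\le s\le t_j<t_i$. Since $t_j\notin\bar N_{t_i}$, the points $U_{t_i}$ and $U_{t_j}$ are not neighbours, although both are neighbours of $U_s$. For cells this is impossible. For windows, $S(U_s,h_n)$ is the union of $2^m$ boxes, each a translate of a product of intervals $(-h_n/2,0)$ or $[0,h_n/2)$, and any two points of one box are neighbours. In either case, each $s$ belongs to at most $K$ of the sets $\bar N_{t_j}$.

The inequality $\bar y_{t_j}\le\lambda$ says that

$$\sum_{s\in\bar N_{t_j}}(y_s-\lambda)^+\le\sum_{s\in\bar N_{t_j}}(\lambda-y_s)^+.$$

Summing over $j$ proves the lemma. □

**Lemma 2.2.** $\ \sum_{t=1}^T(y_t-\bar y_t)^2\le(K+1)\sum_{t=1}^Ty_t^2.$

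**Proof.** We have

$$\tfrac12\big((y_t-\bar y_t)^+\big)^2=\int(y_t-\lambda)^+1_{[\bar y_t\le\lambda]}\,d\lambda.$$

Sum over $t$. For $\lambda<0$ use Lemma 2.1, and for $\lambda>0$ drop the indicator. This gives

$$\sum_t\big((y_t-\bar y_t)^+\big)^2\le K\sum_t(y_t^-)^2+\sum_t(y_t^+)^2.$$

Now add the same inequality for $-y$. □

We shall use three assumptions.

**B0** $h_n\to0$ and $nh_n^m\to\infty$.

**B1** The sequence is conditionally stationary, and there is a finite measure $\mu$ such that $P(U_t\in B)\le\mu(B)$ for all $t$ and all Borel sets $B$.

**B2** The measure $\nu(dv)=\int F(dv|u)\,\mu(du)$ has a finite second moment if $\ell=\ell_1$, and a finite first absolute moment otherwise.

**B0** is the usual condition for weak consistency with independent data. The domination in **B1** is a global version of the upper inequality in assumption A1 of Caires and Ferreira; we need no lower inequality. For a stationary sequence one can take $\mu$ and $\nu$ to be the laws of $U_1$ and $V_1$.

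**Theorem 2.1.** *Suppose* **B0**, **B1** *and* **B2** *hold, and let $T_n\ge n$ be integers. For each of the three losses,*

$$\frac1{T_n}\sum_{t=1}^{T_n}E\,\ell(\hat F_{n,t},V_t)\le\frac{K+1}{T_n}\sum_{t=1}^{T_n}E\,\ell(F(\cdot|U_t),V_t)+o(1).$$

*If the sequence is stationary, then $\limsup L_n\le(K+1)L^*$.*

**Proof.** The second statement follows from the first with $T_n=n^2$, because the terms on the left are non-negative and equal $L_n$ for $t>n$.

Write $\mathbb E_nz=T_n^{-1}\sum_{t\le T_n}Ez_t$, $\|z\|=(\mathbb E_nz^2)^{1/2}$ and $c=\sqrt{K+1}$. By (2.1), $|y_t-\hat y_t|\le2|y_t-\bar y_t|+|y_t|$. Lemma 2.2 therefore gives

$$\|y-\bar y\|\le c\|y\|,\qquad\|y-\hat y\|\le(2c+1)\|y\|.\tag{2.2}$$

By **B1** we also have $\|g(U)\|\le\|g\|_{L^2(\mu)}$ and $\|\phi(V)\|\le\|\phi\|_{L^2(\nu)}$. The argument has five steps.

**(a)** $\|1/(d+1)\|\to0$.

Cover a compact set $\mathsf C$ by $O(h_n^{-m})$ cells of the grid of side $h_n/2$. Split $\{1,\dots,T_n\}$ into at most $2T_n/n$ blocks of at most $n$ consecutive times. The $i$th visit to a given cell within a given block has $d_t\ge i-1$. Hence, for each $j$,

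$$\mathbb E_n1_{[d<j]}\le\mu(\mathsf C^c)+O\big(j/(nh_n^m)\big).$$

Since $\mathsf C$ and $j$ are arbitrary, (a) follows.

**(b)** *If $y_t=g(U_t)$ with $g\in L^2(\mu)$, then $\|y-\bar y\|\to0$.*

For continuous $g$ with compact support this follows from $h_n\to0$. Such functions are dense in $L^2(\mu)$, so (2.2) gives the general case.

**(c)** *If $y_t=\phi(V_t)$ with $\phi\in L^2(\nu)$, and $g(u)=\int\phi(v)F(dv|u)$, then*

$$\|y-\hat y\|^2\le(K+1)\|y-g(U)\|^2+o(1).$$

For bounded $\phi$, (2.1) and (a) give $\|\bar y-\hat y\|\to0$. By truncation and (2.2), this extends to all $\phi\in L^2(\nu)$. Jensen's inequality shows that $g\in L^2(\mu)$. Applying (2.2) to $y-g(U)$ and (b) to $g(U)$, we get

$$\|y-\hat y\|\le\|y-\bar y\|+o(1)\le c\|y-g(U)\|+o(1).$$

The norm on the right is bounded in $n$, so we may square. The choice $\phi(v)=v$ proves the theorem for $\ell_1$.

**(d)** *The theorem holds for $\ell_2$.*

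Let $\phi_x$ be the indicator of $(x,\infty)$ if $x\ge0$, and of $(-\infty,x]$ if $x<0$. Take $y_t=\phi_x(V_t)$ in (c). Then

$$|y_t-\hat y_t|=|\hat F_{n,t}(x)-1_{[V_t\le x]}|,\qquad|y_t-g(U_t)|=|F(x|U_t)-1_{[V_t\le x]}|.$$

By (2.2), $\|y-\hat y\|^2\le(2c+1)^2\int\phi_x\,d\nu$, which is integrable in $x$ by **B2**. Now apply dominated convergence to the positive part of $\|y-\hat y\|^2-(K+1)\|y-g(U)\|^2$.

**(e)** *The theorem holds for $\ell_3$.*

We write the loss as an integral over thresholds, as in Ehm et al. (2016). For fixed $x$ put $w_t=1_{[V_t\le x]}-\tau$ and

$$e_t(q)=w_t^+1_{[q>x]}+w_t^-1_{[q\le x]}.$$

The loss of the quantile forecast $q$ is $\int e_t(q)\,dx$.

Let $q_t$ and $\hat q_t$ be the $\tau$-quantiles of $F(\cdot|U_t)$ and $\hat F_{n,t}$. Put $z_t=1$ if $q_t\le x$ and $z_t=-1$ otherwise, and set $y_t=z_tw_t$. If $d_t\ge1$, then $\hat q_t\le x$ is equivalent to $\hat w_t\ge0$. If $d_t=0$, then $\hat w_t=0$. In both cases,

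$$e_t(q_t)=y_t^-,\qquad e_t(\hat q_t)\le y_t^-+y_t^+1_{[z_t\hat w_t\le0]}.$$

Since $z$ takes only two values, the average of $|z_s-z_t|$ over $s\in\bar N_t$ equals $|z_t-\bar z_t|$. Hence

$$|\bar y_t-z_t\hat w_t|\le|z_t-\bar z_t|+\frac1{d_t+1}.$$

The right-hand side tends to zero in norm, by (a) and (b). For every $\varepsilon>0$, Lemma 2.1 with $\lambda=\varepsilon$ now yields

$$\mathbb E_ne(\hat q)\le\mathbb E_ny^-+\mathbb E_n\big[y^+1_{[\bar y\le\varepsilon]}\big]+o(1)\le(K+1)\big(\mathbb E_ne(q)+\varepsilon\big)+o(1).$$

To integrate over $x$, note that $e_t(\hat q_t)\le\phi_x(V_t)+\phi_x(\hat q_t)$. Moreover, $\phi_x(\hat q_t)=1$ implies $\int\phi_x\,d\hat F_{n,t}\ge\min(\tau,1-\tau)$. By Chebyshev's inequality and (2.2), $\mathbb E_ne(\hat q)$ is at most a constant times $\int\phi_x\,d\nu$. We conclude as in (d). □

**Remarks**

(i) With $T_n=n$, every forecast uses all earlier pairs. With larger $T_n$, the record moves with time. In both cases the same bandwidth $h_n$ is used throughout the average.

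(ii) Score a predictive interval of nominal level $1-\epsilon$ by its length plus $2/\epsilon$ times its distance from the outcome. This score is $2/\epsilon$ times the sum of the losses $\ell_3$ at $\tau=\epsilon/2$ and $\tau=1-\epsilon/2$. The theorem therefore bounds the expected score of the intervals of Caires and Ferreira. It makes no claim about their coverage.

## 3 Sharpness of the Constant

By a *Bernoulli shift* we mean a sequence obtained by applying a fixed measurable function to the shifts of an i.i.d. sequence indexed by $\mathbb Z$. Such a sequence is stationary and ergodic, also when sampled along an arithmetic progression. By stationarity, we may compute $L_n$ by forecasting $V_0$ from the pairs at times $-n,\dots,-1$.

Both of our constructions use a family of independent *clocks*. The $k$th clock has a parameter $n_k$, which is a multiple of 3. Each $t\in\mathbb Z$ is, independently, a *reset* of this clock with probability $1/(kn_k)$. Each $t$ also carries an independent *key*, uniform on a finite set to be specified.

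Let $A_t^k$ be the time elapsed since the last reset at or before $t$, and let $\pi_t^k$ be the key of that reset. Define the *slot* $J_t^k=\lfloor3A_t^k/n_k\rfloor$. Define the *phase* $\Theta_k$ as the fractional part of $3(A_0^k+\upsilon)/n_k$, where $\upsilon$ is an independent uniform variable on $[0,1)$.

Put $G_k=[A_0^k\ge2n_k]$. Since $A_0^k$ is geometric and $(1-1/(kn_k))^{n_k/3}\ge1-1/(3k)$,

$$P(G_k^c)\le2/k,\qquad\text{and }\Theta_k\text{ has a density between }1-\tfrac1{3k}\text{ and }2.\tag{3.1}$$

On $G_k$ the key is constant on $[-2n_k,0]$. The record $\{-n_k,\dots,-1\}$ then consists of four intervals, on which $J_s^k=J_0^k-j$ for $j=0,1,2,3$. Their lengths differ by at most 1 from $\lambda_j(\Theta_k)n_k/3$, where

$$(\lambda_0,\lambda_1,\lambda_2,\lambda_3)(\theta)=(\theta,1,1,1-\theta).\tag{3.2}$$

**Theorem 3.1.** *Let $M>m$ be an integer, $\{h_n\}$ a positive sequence converging to zero, $\ell$ one of the three losses, and $\varepsilon>0$. There is a bounded real Bernoulli shift $X$ such that*

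(i) *any $M$ consecutive terms are i.i.d. and uniform on a union of two intervals;*

(ii) *for the pairs (1.1), $L^*>0$ and the window forecast satisfies $\limsup L_n\ge(2^m+1-\varepsilon)L^*$.*

The idea is as follows. Responses are usually near 0 and occasionally near 1. A site first receives many small responses, which we call a screen. Two slots later it receives large responses, and the screen causes them to be underpredicted. After two more slots the screen has left the record, and small responses arrive at $2^m$ corners around the site. Each corner sees the site but no other corner, so each overpredicts on its own. The large responses are thus paid for $2^m+1$ times.

**Proof.** Fix a small $p>0$ and put $\delta=p^2$. Let $\xi_t$ be i.i.d. Bernoulli$(p)$, and let $\zeta_t$ be i.i.d. uniform on $\{40,-36,-44\}$. The two sequences are independent of each other and of the clocks. Set $\kappa_t=\zeta_t$ if $\xi_{t+1}=\dots=\xi_{t+m}=0$, and $\kappa_t=0$ otherwise.

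Among the times $t$ with $\xi_t=\dots=\xi_{t-m+1}=0$ we distinguish the following $2^m+2$ types.

| Type | $(\kappa_t,\dots,\kappa_{t-m+1})$ | $\xi_{t+1}$ | Probability |
|---|---|---|---|
| centre | $(0,\dots,0)$ | 1 | $b:=p(1-p)^m$ |
| screen | $(40,\dots,40)$ | 0 | $a:=3^{-m}(1-p)^{2m}$ |
| corner $e$ | $e\in\{-36,-44\}^m$ | 0 | $a$ for each $e$ |

The keys of the $k$th clock are functions from $\{0,\dots,M-1\}$ to $\{0,\dots,B_k-1\}$, where $B_k\ge2$ is chosen below. With $\delta_0=\delta$ and $\delta_k=\delta_{k-1}/B_k$, define

$$D_t^k=\big(\pi_t^k(A_t^k\bmod M)+20J_t^k+\kappa_t\big)\bmod B_k,\qquad X_t=\xi_t+\sum_{k\ge1}\delta_kD_t^k.$$

This is a Bernoulli shift.

**(a)** *Proof of* (i).

Condition on $\xi$, $\zeta$ and all resets. Any two of $M$ consecutive times use either the keys of different resets or different entries of the same key. All the digits $D_t^k$ at these times are therefore independent and uniform. So the $M$ variables $X_t-\xi_t$ are i.i.d. uniform on $[0,\delta]$ and independent of $(\xi,\zeta)$.

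The terms $X_t$ are thus $M$-wise consecutively i.i.d., with constant density $(1-p)/\delta$ on $[0,\delta]$ and $p/\delta$ on $[1,1+\delta]$. To make the two densities equal, contract the second interval towards 1: whenever $\xi_t=1$, multiply $X_t-1$ by $p/(1-p)$. From now on $X$ denotes this modified sequence. It satisfies (i), and still $0\le X_t-\xi_t\le\delta$.

**(b)** *Choice of the parameters.*

Suppose the parameters with index below $k$ have been chosen. Let $C_t$ be the array of digits $D_{t-i}^j$ with $j<k$ and $0\le i<m$. By (a), it is uniform on a finite set, of size $Q$ say, and independent of $(\xi,\zeta)$.

Choose $n_k\ge3kmMQ$ so large that $B_k:=\lceil12\delta_{k-1}/h_{n_k}\rceil$ exceeds $k$ and

$$6\delta_k\le h_{n_k}/2\le7\delta_k.\tag{3.3}$$

We also require that the following holds with probability at least $1-1/k$. For every interval $I\subset\{-n_k,\dots,-1\}$, every value $\mathbf c$ of $C_0$, and every type, of probability $\rho$ say,

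$$\Big|\#\{s\in I\cap M\mathbb Z:\ C_s=\mathbf c,\ s\text{ has that type}\}-\frac{\rho|I|}{MQ}\Big|\le\frac{n_k}{kMQ}.\tag{3.4}$$

These counts do not involve the $k$th clock. By the ergodic theorem, the requirement is therefore met for all large $n_k$.

**(c)** *The contents of the window at time 0, for $n=n_k$.*

The $M$ numbers $P_i=(\pi_0^k(i)+20J_0^k)\bmod B_k$ are independent and uniform. Let $\Omega_k$ be the event on which

- $G_k$ and (3.4) hold;
- $J_{-m+1}^k=J_0^k$;
- the $P_i$ are at distance at least 200 from each other, from 0 and from $B_k$.

Then $P(\Omega_k)\to1$. On $\Omega_k$, for $-n_k-m\le s\le0$,

$$D_s^k=P_{(A_0^k+s)\bmod M}+\sigma_s,\qquad\sigma_s:=\kappa_s-20(J_0^k-J_s^k)\in4\mathbb Z\cap[-124,40].$$

Suppose $\Omega_k$ occurs and time 0 is a centre or a corner, so that $\xi_{-i}=0$ for $0\le i<m$. Compare $X_{s-i}$ with $X_{-i}$.

If $\xi_{s-i}=1$, or if the two numbers differ in a digit of index below $k$, their distance is at least $7\delta_k$. This is because $7\le D_{-i}^k\le B_k-8$. Otherwise their distance is at most $5\delta_k$ when the $k$th digits differ by at most 4, and at least $7\delta_k$ when these differ by at least 8. If $M$ does not divide $s$, the $k$th digits differ by at least $200-164$.

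By (3.3), a time $s$ in the record therefore belongs to $N_0$ exactly when $s\in M\mathbb Z$, $C_s=C_0$, and

$$\xi_{s-i}=0,\qquad|\sigma_{s-i}-\kappa_{-i}|\le4\qquad(0\le i<m).$$

Except for at most $4m$ values of $s$, the times $s,\dots,s-m+1$ lie in a single slot $J_0^k-j$, with $0\le j\le3$. The last condition then reads $|\kappa_{s-i}-20j-\kappa_{-i}|\le4$. Checking the four possible values of $\kappa$ leaves only these cases.

- If 0 is a centre, then $s$ is a centre with $j=0$, or a screen with $j=2$.
- If 0 is a corner $e$, then $s$ is a corner with the same $e$ and $j=0$, or a centre with $j=2$.

Let $\hat p$ be the proportion of $s\in N_0$ with $\xi_{s+1}=1$, taken as 0 if $N_0$ is empty. By (3.2) and (3.4), uniformly on $\Omega_k$,

$$\hat p=\frac{b\Theta_k}{a+b\Theta_k}+O(1/k)\ \text{ at a centre},\qquad\hat p=\frac b{b+a\Theta_k}+O(1/k)\ \text{ at a corner}.\tag{3.5}$$

**(d)** *Proof of* (ii).

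The type of time 0 is independent of $\Theta_k$. By (3.1) and (3.5),

$$\liminf_kE(\xi_1-\hat p)^2\ge b\int_0^1\frac{a^2\,d\theta}{(a+b\theta)^2}+2^ma\int_0^1\frac{b^2\,d\theta}{(b+a\theta)^2}=(2^m+1)\frac{ab}{a+b}.$$

Both $\ell_1$ and $\ell_2$ are at least $(\xi_1-\hat p)^2-2\delta$. For $\ell_1$ this follows from $0\le X_t-\xi_t\le\delta$, and for $\ell_2$ from integrating over $[\delta,1)$ only. Comparison with the forecast concentrated at 0 gives $L^*\le p+O(p^2)$ for both losses. Since $ab/(a+b)\sim p$ as $p\to0$, a sufficiently small $p$ gives the required inequality.

For $\ell_3$, take $p$ so small that $\theta_0:=b\tau/(a(1-\tau))<1$. The forecast quantile is at most $\delta$ if $\hat p<1-\tau$, and at least 1 if $\hat p>1-\tau$. By (3.5), as $k\to\infty$ the first case occurs at centres, and the second at corners with $\Theta_k<\theta_0$, outside an event of vanishing probability. Hence

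$$\liminf_kL_{n_k}\ge(1-\delta)\big(\tau b+2^m(1-\tau)a\theta_0\big)=(1-\delta)(2^m+1)\tau b.$$

Here $L^*\le\tau(p+\delta)$, and again a small $p$ suffices. For all three losses $L^*>0$, because $V_0$ has a density and is independent of $U_0$. □

In this example $F(\cdot|u)$ does not depend on $u$, and $U_t$ is uniform on a compact set. Assumptions A1, A1\*, A2, A3 and A4 of Caires and Ferreira therefore hold. No smoothness condition on $u\mapsto F(\cdot|u)$ can improve (1.3).

## 4 Symmetric Prediction Rules

We now consider general pairs $Z_t=(U_t,V_t)$ and squared error. A *rule* is a sequence of measurable real functions $g_n(u;z_1,\dots,z_n)$. It is *symmetric* if it is invariant under permutations of $z_1,\dots,z_n$. Kernel, partitioning and local polynomial rules are symmetric, and remain so when their parameters are chosen by leave-one-out cross-validation.

We call a rule *consistent for i.i.d. data* if

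$$g_n(U_{n+1};Z_1,\dots,Z_n)-E[V_{n+1}|U_{n+1}]\to0\quad\text{in probability}$$

whenever the $Z_t$ are i.i.d. in $[0,1]^m\times\{0,1\}$ and $U_t$ has a density bounded away from zero and infinity on the cube.

Under **B0** the partitioning rule has this property (Györfi et al. (2002), Chapter 4). By Theorem 2.1 it satisfies $\limsup L_n\le2L^*$ for every stationary sequence with $EV_1^2<\infty$. No rule of this kind has a smaller constant.

**Theorem 4.1.** *Let $\{g_n\}$ be symmetric and consistent for i.i.d. data, and let $\varepsilon>0$. There is a Bernoulli shift $\{(U_t,V_t)\}$, with $U_t$ uniform on $[0,1]^m$ and $V_t$ a non-degenerate binary variable independent of $U_t$, such that*

$$\limsup_{n\to\infty}E\big(V_{n+1}-g_n(U_{n+1};Z_1,\dots,Z_n)\big)^2\ge(2-\varepsilon)L^*.$$

As in Adams and Nobel (1998) and Nobel (1999), we turn the consistency of the rule against it at a sequence of sample sizes. Here consistency is available only for i.i.d. data, so we arrange that the unordered record is contiguous to an i.i.d. sample.

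**Proof.** Truncating if necessary, we may assume $0\le g_n\le1$. Let $\gamma$ be a strictly positive probability function on $\{0,1\}\times\mathbb Z_8$ with $\sum_i\gamma(1,i)=p$. With $\lambda_j$ as in (3.2), put

$$\gamma_\theta(x,i)=\frac13\sum_{j=0}^3\lambda_j(\theta)\gamma(x,i+j),\qquad r_\theta(i)=\frac{\gamma_\theta(1,i)}{\gamma_\theta(0,i)+\gamma_\theta(1,i)},$$

$$\Lambda(\gamma)=\int_0^1\sum_{x,i}\gamma(x,i)\big(x-r_\theta(i)\big)^2d\theta.$$

Let $\gamma$ tend to the law with mass $p$ at $(1,0)$ and mass $a=(1-p)/2$ at each of $(0,2)$ and $(0,-2)$. Then $r_\theta(0)\to p\theta/(a+p\theta)$ and $r_\theta(-2)\to p/(p+a\theta)$. The integrals in step (d) of the preceding proof give

$$\liminf\Lambda(\gamma)\ge\frac{2ap}{a+p}=\frac{2p(1-p)}{1+p}.$$

We may therefore fix $p$ and a strictly positive $\gamma$ with $\Lambda(\gamma)>(2-\varepsilon)p(1-p)$.

Independently for each $t$, and independently of the clocks, generate the following variables. The response $V_t$ is Bernoulli$(p)$. Given $V_t$, the variables $\kappa_t^1,\kappa_t^2,\dots$ are i.i.d., with $(V_t,\kappa_t^k)$ distributed as $\gamma$. Finally, $\iota_t^k$ is independent of all else and uniform on $\{1,\dots,\beta_k\}$.

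Put $B_k=8\beta_k$. The keys of the $k$th clock are now bijections from $\mathbb Z_8\times\{1,\dots,\beta_k\}$ onto $\{0,\dots,B_k-1\}$. Define

$$D_t^k=\pi_t^k(J_t^k+\kappa_t^k,\ \iota_t^k).$$

The first coordinate of $U_t$ is $\sum_kD_t^k/(B_1\cdots B_k)$, and the others are fresh independent uniform variables. The pairs form a Bernoulli shift. Because the keys are uniform, $U_t$ is uniform and independent of $V_t$, so $L^*=p(1-p)$.

We choose the parameters in the order $\beta_1,n_1,\beta_2,n_2,\dots$, with $n_k$ increasing, $\beta_1=1$ and $\beta_{k+1}=2^{k+1}(n_k+1)^2$.

**(a)** *Replacing all digits of index greater than $k$ by independent uniform digits changes the law of $(Z_{-n_k},\dots,Z_0)$ by at most $2^{-k}$ in total variation.*

Let $j>k$, and condition on the responses, on $\kappa^j$ and on the resets of clock $j$. The variables $\iota_s^j$, $-n_k\le s\le0$, are distinct except with probability at most $(n_k+1)^2/(2\beta_j)$. When they are distinct, the digits $D_s^j$ form independent samples without replacement, one for each stretch between resets. Their law is then within $(n_k+1)^2/(2B_j)$ of that of i.i.d. uniform digits.

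The two errors add up to at most $2^{-j}$. Given the responses, the digit sequences with different indices are independent. Summing over $j>k$ proves (a).

Denote the modified pairs by $Z_s'=(U_s',V_s)$. Their law depends only on the parameters with index at most $k$.

**(b)** *Fix $\beta_1,n_1,\dots,n_{k-1},\beta_k$, and let $n=n_k\to\infty$. Then*

$$E\Big[\big|g_n(U_0';Z_{-n}',\dots,Z_{-1}')-r_{\Theta_k}(\kappa_0^k)\big|\,1_{G_k}\Big]\to0.\tag{4.1}$$

Let $P^\omega$ denote probability conditional on $G_k$ and on

$$(\pi_0^k,\ J_0^k\bmod8,\ \Theta_k)=\omega=(\pi,j_0,\theta).$$

This is defined for every $\theta\in[0,1)$, since the condition on $\Theta_k$ only fixes $A_0^k$ modulo $n/3$ at $\lfloor\theta n/3\rfloor$. Let $i(d)$ be the first component of $\pi^{-1}(d)$ minus $j_0$. In slot $J_0^k-j$ we have $i(D_s^k)=\kappa_s^k-j$.

The vector $Y_s=(V_s,D_s^1,\dots,D_s^k)$ takes values in a fixed finite set, of size $H+1$ say. Let $\mathbf N$ be the vector counting the occurrences of each value among $Y_{-n},\dots,Y_{-1}$. We need two facts about its law.

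First, (3.2) gives $E^\omega\mathbf N=n\rho_\omega+O(1)$, where

$$\rho_\omega(x,d_1,\dots,d_k)=\frac{\gamma_\theta(x,i(d_k))}{B_1\cdots B_{k-1}\beta_k}>0.$$

Suppose each of the first $k-1$ clocks has a reset in $(s,t]$. Under $P^\omega$, both this event and the value of $Y_t$ on it are determined by variables attached to times in $(s,t]$, which are independent of $Y_s$. Covariances between indicators of $Y_s$ and $Y_t$ therefore decay geometrically in $t-s$, uniformly in $n$. Hence

$$E^\omega|\mathbf N-n\rho_\omega|^2\le Cn.\tag{4.2}$$

Second, condition further on the resets and keys of the first $k$ clocks. The $Y_s$ are then independent, and each is a bijective image of $(V_s,\kappa_s^1,\iota_s^1,\dots,\kappa_s^k,\iota_s^k)$. So each takes every value with probability at least some $c_0>0$ that does not depend on $n$.

We can thus generate $Y_s$ by tossing a coin with success probability $c_0(H+1)$, drawing uniformly on success and from the residual law on failure. Except with exponentially small probability there are at least $c_0n$ successes. Given the coins, the uniform draws contribute to $\mathbf N$ an independent multinomial vector, whose largest atom is $O(n^{-H/2})$. Consequently, for all $y$ and $\mathbf n$,

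$$P^\omega(Y_0=y,\ \mathbf N=\mathbf n)\le Cn^{-H/2}.\tag{4.3}$$

Now let $\tilde P^\omega$ be the law under which the pairs are i.i.d., with $Y_s$ distributed as $\rho_\omega$ and all remaining digits and coordinates independent and uniform. The law of one pair does not depend on $n$. Under it, $U_0'$ has a positive step density, and $E[V_0|U_0']=r_\theta(i(D_0^k))$. So for $\eta>0$ the event

$$\mathcal E_n=\big[\,|g_n(U_0';Z_{-n}',\dots,Z_{-1}')-r_\theta(i(D_0^k))|>\eta\,\big]$$

satisfies $\tilde P^\omega(\mathcal E_n)\to0$, by consistency.

By Stirling's formula, for every $R>0$ there is $c_R>0$ such that, for large $n$, all $y$, and all count vectors with $|\mathbf n-n\rho_\omega|\le R\sqrt n$,

$$\tilde P^\omega(Y_0=y,\ \mathbf N=\mathbf n)\ge c_Rn^{-H/2}.\tag{4.4}$$

The conditional probability of $\mathcal E_n$ given $Y_{-n},\dots,Y_0$ is the same under $P^\omega$ and $\tilde P^\omega$. By the symmetry of $g_n$, it depends only on $(Y_0,\mathbf N)$. From (4.2)–(4.4) we obtain

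$$P^\omega(\mathcal E_n)\le\frac C{R^2}+\frac C{c_R}\tilde P^\omega(\mathcal E_n).$$

Letting $n\to\infty$ and then $R\to\infty$ shows that $P^\omega(\mathcal E_n)\to0$ for each $\omega$. There are finitely many values of $(\pi,j_0)$, and the density of $\Theta_k$ is at most 2 for every $n$. Since $i(D_0^k)=\kappa_0^k$ under $P^\omega$, dominated convergence gives (4.1).

**(c)** *Conclusion.*

Choose $n_k>n_{k-1}$ so that the expectation in (4.1) is at most $1/k$. The pair $(V_0,\kappa_0^k)$ has law $\gamma$ and is independent of $\Theta_k$. By (a) and (3.1), the mean square error of the rule at sample size $n_k$ is at least

$$E\big(V_0-r_{\Theta_k}(\kappa_0^k)\big)^2-\frac2k-P(G_k^c)-2^{-k}\ \ge\ \Big(1-\frac1{3k}\Big)\Lambda(\gamma)-\frac4k-2^{-k}.$$

The right-hand side tends to $\Lambda(\gamma)>(2-\varepsilon)L^*$. □

Theorem 4.1 is stated for general pairs because, for the overlapping pairs (1.1) of a continuous series, the unordered sample usually reveals its own order. Symmetry is then hardly a restriction. For bounded stationary ergodic series, schemes that use the order can attain the optimal risk given the whole past (Morvai et al. (1997)).
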